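# A SHORT PROOF OF THE LEVEL SET CHARACTERIZATION OF EPI-CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beer, Rockafellar, and Wets proved that extended real-valued lower semicontinuous functions $f_n$ on a separable metrizable space epi-converge to such a function $f$ exactly when, for each real $\alpha$, the level set of $f$ at height $\alpha$ is the Painlevé-Kuratowski limit of level sets of the $f_n$ at some heights $\alpha_n\to\alpha$. We give a short, self-contained proof in which a single series for $\alpha_n$ replaces their diagonal construction. Under the same hypotheses, this series shows that $\alpha_n-\alpha$ can be chosen independent of $\alpha$. The argument also covers Mosco convergence of weakly lower semicontinuous functions on a separable Banach space.

## 1. INTRODUCTION

Let $X$ be a metrizable space. For $f:X\to[-\infty,\infty]$ and $\alpha\in\mathbb R$, the *level set* of $f$ at height $\alpha$ is
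$$\operatorname{lev}(f,\alpha)=\{x\in X: f(x)\le\alpha\},$$
and $f$ is *lower semicontinuous* when all these sets are closed. A sequence $\langle f_n\rangle$ *epi-converges* to $f$, written $f=e\text{-}\lim f_n$, if every $x\in X$ satisfies

(E1) $f(x)\le\liminf f_n(x_n)$ for all sequences $x_n\to x$;

(E2) $f_n(x_n)\to f(x)$ for at least one sequence $x_n\to x$.

A sequence as in (E2) is a *recovery sequence* for $x$.

For subsets $A_n$ of $X$, the set $\operatorname{Li}A_n$ consists of the limits of sequences $\langle a_n\rangle$ with $a_n\in A_n$ for all large $n$. The set $\operatorname{Ls}A_n$ consists of the limits of sequences $\langle a_k\rangle$ with $a_k\in A_{n_k}$ for some $n_1<n_2<\cdots$. Thus $\operatorname{Li}A_n\subset\operatorname{Ls}A_n$. When both equal $A$, we call $A$ the *Painlevé-Kuratowski limit* and write $A=\text{PK-}\lim A_n$.

Beer, Rockafellar, and Wets [BRW, Theorem 3.1] showed that, for lower semicontinuous functions on a separable metrizable space, $f=e\text{-}\lim f_n$ if and only if each $\operatorname{lev}(f,\alpha)$ equals $\text{PK-}\lim\operatorname{lev}(f_n,\alpha_n)$ for suitable $\alpha_n\to\alpha$. The difficulty is to find one sequence of heights that serves all points of the level set. Their proof starts from a sequence whose cluster points are exactly the level set. It then selects increasing thresholds $N_m$ and a triply indexed family of points in the epigraphs, and defines $\alpha_n$ block by block. Convergence is verified through the Fell topology and an $\varepsilon/2$ estimate.

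The purpose of this note is to remove that construction. We take one recovery sequence $\langle x^i_n\rangle$ for each point $x^i$ of a countable dense subset of the level set, and add up the amounts by which they overshoot $\alpha$:
$$\alpha_n=\alpha+\sum_i\min\bigl\{(f_n(x^i_n)-\alpha)^+,\,2^{-i}\bigr\}.$$
The truncation makes the sum tend to zero. For each fixed $i$ it is eventually inactive, and from then on the sum covers the $i$th overshoot. The recovery sequences never have to be synchronized, and their distances from their limits are never estimated. The proof works directly from (E1) and (E2), without epigraphs, hyperspace topologies, or a diagonalization lemma.

## 2. SOME BACKGROUND MATERIAL

Fix a compatible metric $d$ on $X$. We use the conventions $d(x,\varnothing)=\infty$, $t^+=\max\{t,0\}$, $\exp(-\infty)=0$, and $\exp(\infty)=\infty$. An empty sum is $0$.

The one property of set limits that we need is classical [K, §29]: *$\operatorname{Li}A_n$ is closed.* Indeed, taking nearly closest points shows that $x\in\operatorname{Li}A_n$ if and only if $d(x,A_n)\to0$. For every $y\in\operatorname{Li}A_n$ we have $\limsup d(x,A_n)\le d(x,y)$, so this condition holds throughout the closure of $\operatorname{Li}A_n$.

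The heights cannot in general be held fixed. If $f_n\equiv1/n$ and $f\equiv0$, then $\operatorname{lev}(f,0)=X$ while every $\operatorname{lev}(f_n,0)$ is empty.

The following earlier work bears on our proof, although no result from it is assumed.

(a) The inclusion $\operatorname{Ls}\operatorname{lev}(f_n,\alpha_n)\subset\operatorname{lev}(f,\alpha)$, valid whenever $f=e\text{-}\lim f_n$ and $\alpha_n\to\alpha$, is found in [W] and [V]. Our arguments for it and for its converse are the usual ones, essentially as in [BRW]. The idea of working with countably many points of the level set is also taken from [BRW].

(b) The characterization is treated in the monographs [Be, §5.3] and, for Euclidean spaces, [RW, Proposition 7.7]. Our step-by-step comparison is with [BRW] only. We know of no earlier proof that obtains the heights from a series.

(c) Assuming the continuum hypothesis, the characterization fails in every nonseparable metrizable space [BRW, §3]. Kimura [Ki] studies the nonseparable setting further.

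(d) Countably many null sequences are always eventually dominated by a single null sequence. This principle goes back to du Bois-Reymond (see [H]) and underlies the notion of equal, or quasinormal, convergence [CL, Bu]. The series $\sum_i\min\{|t_i|,2^{-i}\}$ is a standard variant of Fréchet's metric for coordinatewise convergence. Neither the principle nor the series is ours; our contribution is their use for the heights $\alpha_n$.

## 3. THE MAIN RESULT

**Theorem 3.1** (Beer, Rockafellar, and Wets). *Suppose that $X$ is separable and metrizable and that $f,f_1,f_2,\ldots:X\to[-\infty,\infty]$ are lower semicontinuous. The following are equivalent:*

(i) $f=e\text{-}\lim f_n$;

(ii) *every $\alpha\in\mathbb R$ is the limit of a real sequence $\langle\alpha_n\rangle$ for which $\operatorname{lev}(f,\alpha)=\text{PK-}\lim\operatorname{lev}(f_n,\alpha_n)$.*

*Proof.* (i) ⇒ (ii). Fix $\alpha$. Let $\{x^i:i\in I\}$, with $I\subset\{1,2,\ldots\}$, be dense in $\operatorname{lev}(f,\alpha)$, and let $\langle x^i_n\rangle$ be a recovery sequence for $x^i$. Since $f(x^i)\le\alpha$, the overshoot $e^i_n=(f_n(x^i_n)-\alpha)^+$ tends to $0$ as $n\to\infty$. Put
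$$\alpha_n=\alpha+\sum_{i\in I}\min\{e^i_n,\,2^{-i}\}.$$
Then $\alpha_n\to\alpha$, because $0\le\alpha_n-\alpha\le\sum_{i\in I,\,i\le m}e^i_n+2^{-m}$ for every $m$. For fixed $i$ and all large $n$ we have $e^i_n\le2^{-i}$, and therefore
$$f_n(x^i_n)\le\alpha+e^i_n\le\alpha_n.$$
So the closed set $\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)$ contains every $x^i$, and hence contains $\operatorname{lev}(f,\alpha)$.

It remains to see that $\operatorname{Ls}\operatorname{lev}(f_n,\alpha_n)\subset\operatorname{lev}(f,\alpha)$. If $y_{n_k}\to y$ and $f_{n_k}(y_{n_k})\le\alpha_{n_k}$, put $y_n=y$ at the other indices. Then (E1) gives $f(y)\le\liminf f_n(y_n)\le\alpha$.

(ii) ⇒ (i). Let $x_n\to x$. For any real $\alpha>\liminf f_n(x_n)$, the heights given by (ii) satisfy $f_n(x_n)\le\alpha_n$ infinitely often. Thus $x\in\operatorname{Ls}\operatorname{lev}(f_n,\alpha_n)=\operatorname{lev}(f,\alpha)$. As $\alpha$ was arbitrary, (E1) follows.

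Given (E1), condition (E2) asks only for a sequence $x_n\to x$ with $\limsup f_n(x_n)\le f(x)$. If $f(x)=\infty$, any sequence tending to $x$ will do. For each real $\alpha\ge f(x)$, the relation $x\in\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)$ provides a sequence $x_n\to x$ with $\limsup f_n(x_n)\le\alpha$. This settles the case of finite $f(x)$. If $f(x)=-\infty$, it shows that
$$m_n=\inf_{y\in X}\{d(x,y)+\exp f_n(y)\}$$
satisfies $\limsup m_n\le\exp\alpha$ for every real $\alpha$, so $m_n\to0$. Points $x_n$ realizing these infima to within $1/n$ then satisfy $x_n\to x$ and $f_n(x_n)\to-\infty$. $\square$

Separability was used only to choose the points $x^i$, and lower semicontinuity was not used at all. The next example shows that the scalar fact established by the series cannot be avoided, since it is a special case of the theorem.

**Example.** Give $X=\{1,2,\ldots\}$ the discrete topology, and for each $i$ let $\langle e^i_n\rangle$ be a null sequence of nonnegative reals. The functions $f_n(i)=e^i_n$ epi-converge to $0$. Condition (ii) at $\alpha=0$ says exactly that some null sequence $\langle\alpha_n\rangle$ satisfies, for each $i$, the inequality $e^i_n\le\alpha_n$ for all large $n$. This is the principle recalled in §2(d).

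In [BRW] the heights are constructed separately for each $\alpha$. If we measure the overshoot from $f(x^i)$ instead of from $\alpha$, one series serves all levels.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, if $f=e\text{-}\lim f_n$, then there is a null sequence of nonnegative reals $\langle\varepsilon_n\rangle$ such that*
$$\operatorname{lev}(f,\alpha)=\text{PK-}\lim\operatorname{lev}(f_n,\alpha+\varepsilon_n)\qquad\text{for every }\alpha\in\mathbb R.$$

*Proof.* In each nonempty member $V$ of a countable base, choose a sequence along which $f$ tends to $\inf_Vf$, taking it constant at a minimizer if the infimum is attained. List all the chosen points as $\{x^i:i\in I\}$, with $I\subset\{1,2,\ldots\}$. If $V$ meets $\operatorname{lev}(f,\alpha)$, then either $\inf_Vf<\alpha$ or the infimum is attained and equals $\alpha$. In both cases some $x^i$ lies in $V\cap\operatorname{lev}(f,\alpha)$. So, for every $\alpha$, the points $x^i$ with $f(x^i)\le\alpha$ are dense in $\operatorname{lev}(f,\alpha)$.

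Take a recovery sequence $\langle x^i_n\rangle$ for each $x^i$. Let $e^i_n=(f_n(x^i_n)-f(x^i))^+$ when $f(x^i)$ is finite, and $e^i_n=0$ otherwise. As before,
$$\varepsilon_n=\sum_{i\in I}\min\{e^i_n,\,2^{-i}\}$$
tends to $0$, and for each $i$ we have $e^i_n\le\varepsilon_n$ eventually.

If $f(x^i)\le\alpha$, it follows that $f_n(x^i_n)\le\alpha+\varepsilon_n$ eventually. (When $f(x^i)=-\infty$, this holds because $f_n(x^i_n)\to-\infty$.) Taking closures gives $\operatorname{lev}(f,\alpha)\subset\operatorname{Li}\operatorname{lev}(f_n,\alpha+\varepsilon_n)$. The argument for the Ls inclusion in Theorem 3.1 applies to any heights tending to $\alpha$, and completes the proof. $\square$

## 4. THE WEAKLY LOWER SEMICONTINUOUS CASE

Now let $X$ be a Banach space. Define $\text{w-Ls}\,A_n$ like $\operatorname{Ls}A_n$, but with weakly convergent sequences. Following Mosco [Mo], write $A=\text{M-}\lim A_n$ when $\text{w-Ls}\,A_n\subset A\subset\operatorname{Li}A_n$, where Li refers to the norm. Write $f=\text{M-}\lim f_n$ when (E1) holds for all weakly convergent sequences and (E2) holds with a norm convergent one. The equivalence of (i) and (ii) below is [BRW, Theorem 4.1].

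**Theorem 4.1.** *Suppose that $X$ is a separable Banach space and that $f,f_1,f_2,\ldots:X\to[-\infty,\infty]$ are weakly lower semicontinuous. The following are equivalent:*

(i) $f=\text{M-}\lim f_n$;

(ii) *every $\alpha\in\mathbb R$ is the limit of a real sequence $\langle\alpha_n\rangle$ for which $\operatorname{lev}(f,\alpha)=\text{M-}\lim\operatorname{lev}(f_n,\alpha_n)$;*

(iii) *there is a null sequence of nonnegative reals $\langle\varepsilon_n\rangle$ with $\operatorname{lev}(f,\alpha)=\text{M-}\lim\operatorname{lev}(f_n,\alpha+\varepsilon_n)$ for every $\alpha\in\mathbb R$.*

*Proof.* Assume (i). Then $f=e\text{-}\lim f_n$ in the norm topology, so Theorem 3.2 gives $\langle\varepsilon_n\rangle$ and the Li inclusions required in (iii). The w-Ls inclusions follow from the weak form of (E1) as in Theorem 3.1, since a weakly convergent subsequence, filled out with its limit, is a weakly convergent sequence. Clearly (iii) implies (ii).

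Assume (ii). Since $\operatorname{Ls}A_n\subset\text{w-Ls}\,A_n$, condition (ii) of Theorem 3.1 holds in the norm topology, which yields (E2). If $x_n\to x$ weakly and $\alpha>\liminf f_n(x_n)$ is real, then $x\in\text{w-Ls}\operatorname{lev}(f_n,\alpha_n)\subset\operatorname{lev}(f,\alpha)$. This gives the weak form of (E1). $\square$
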